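# Variance and Stability of Penalized Least Squares with Random Inputs for Bounded Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider least squares with any data-independent penalty over a uniformly bounded class, with inputs drawn from any distribution. Let $v_n$ be the variance of the fitted values due to the noise alone, with the inputs held fixed. Suppose the noise has finite variance and finite Fisher information, and the responses can exceed the bound on the class in both directions. We prove that the total variance, at the sample points or at a held-out input, is at most a constant times $v_n$. The constant depends only on the noise and the bound.

For a convex class, a convex penalty and Gaussian noise, we also prove an exponential inequality. It places all approximate minimizers near one nonrandom function, in both the empirical and the population norm. In that setting the variance is at most a constant times the worst-case minimax risk, plus a term of order $1/n$, with no isometry remainder. The constants can grow exponentially in the squared ratio of the bound to the noise level, and we show that this is unavoidable.

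# 1 Introduction

A regression estimator is random because the responses are noisy and because the inputs are a sample. With the inputs held fixed, the first effect is a finite-dimensional problem for which sharp tools exist. The second is usually handled by comparing empirical and population norms uniformly over the candidate functions. Huang [9], for example, builds that comparison into the penalty through a distortion measured on a second, evaluative sample. Such an analysis bounds the risk, but it leaves open how much the random inputs actually perturb the estimator.

This paper has three objectives, all for uniformly bounded classes:

1. To show that the variance due to the inputs is at most a constant times the variance due to the noise, for each penalty, target and input distribution.
2. To extend this conclusion, for convex problems with Gaussian noise, to all approximate minimizers and to exponential tails.
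3. To remove, in the same convex setting, the norm comparison from the variance theory of least squares and from description length conditions on penalties.

## 1.1 Problem description and setting

The pairs $(X_i,Y_i)_{i=1}^n$, $n\ge2$, are independent and identically distributed, with $X_i\sim P$ and $Y_i=f^*(X_i)+\epsilon_i$. The target $f^*$ and all functions in a class $\mathcal F$ are bounded in absolute value by $B$. The target need not belong to $\mathcal F$. Write $\|\cdot\|$ for the $L_2(P)$ norm and $\|\cdot\|_n$ for the empirical norm on $\underline X=(X_i)_{i=1}^n$. Let $\hat f_k$ minimize

$$J_k(f)=\sum_{i=1}^k (Y_i-f(X_i))^2+\mathrm{pen}(f),\qquad f\in\mathcal F .$$

The penalty may depend on $n$ but not on the data. The same penalty is used for $k=n$ and $k=n-1$.

Define the *noise variance* and the *center* of the estimator by

$$v_n=\mathbb E\,\frac1n\sum_{i=1}^n \mathrm{var}\big(\hat f_n(X_i)\mid \underline X\big),\qquad \bar f(x)=\mathbb E\big[\hat f_n(X_1)\mid X_1=x\big].$$

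Thus $v_n$ is the fixed design variance, averaged over designs. Its definition involves neither values off the sample nor differences between designs. It is at most the in-sample risk $\mathbb E\|\hat f_n-f^*\|_n^2$. The function $\bar f$ is nonrandom, and we take a version with $|\bar f|\le B$.

## 1.2 Variance due to the inputs

Under the noise assumption of Section 2, which includes Gaussian noise, we prove

$$v_n\le \mathbb E\|\hat f_n-\bar f\|_n^2\le Kv_n,\qquad \mathbb E\|\hat f_{n-1}-\bar f\|^2\le Kv_n. \tag{1.1}$$

The constant $K$ depends only on $B$ and the noise. Neither the class nor the penalty has to be convex. The result therefore covers exact all-subset selection and globally optimized neural networks, provided the candidate functions are bounded.

The proof exchanges two perturbations. Fitted values are derivatives of the minimum of $J_n$ with respect to the responses. The effect of a new observation on all the other fitted values is therefore the gradient of one scalar, the increase in the minimum. After averaging over the noise, Bessel's inequality bounds this gradient by the fluctuation of that scalar. The fluctuation is in turn controlled by the noise variance of the fit at the new point.

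## 1.3 Approximate optimization

Let $A(f)=[J_n(f)-\min J_n]/n$ be the computational accuracy of $f$. Suppose that the class and penalty are convex and the noise is $N(0,\sigma^2)$. For $u\ge1$ we prove that, with probability at least $1-2e^{-u}$,

$$\|f-\bar f\|^2+\|f-\bar f\|_n^2\le C\Big[v_n+A(f)+\frac{\sigma^2u}{n}\Big]\qquad\text{for all } f\in\mathcal F. \tag{1.2}$$

Here $C$ depends only on $B/\sigma$. Whenever the squared bias $\|\bar f-f^*\|^2$ dominates the right side, the in-sample and out-of-sample squared errors of such an $f$ are both asymptotically equal to it.

## 1.4 Relation to past work

For fixed inputs, Chatterjee [6] proved concentration of the error of convex least squares, and van de Geer and Wainwright [16] treated convex penalties. The results of [16] for random inputs assume a second order margin condition. They verify it for a linearized criterion in which the population norm is known.

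The closest work is by Kur, Putterman and Rakhlin [10]. They show that, for fixed inputs, the variance of convex least squares is at most of the minimax order; see also [12]. For random inputs and bounded classes and noise, their bound on the variance and on approximate minimizers involves lower and upper *isometry remainders*. These measure the worst disagreement between $\|\cdot\|$ and $\|\cdot\|_n$ over the class. They remove the upper remainder for the variance conditional on the inputs, and for the total variance under further isoperimetry and interpolation assumptions. Earlier, Caponnetto and Rakhlin [5] proved asymptotic stability for Donsker classes.

The isometry remainders, like the norm comparisons in [14], describe the whole class. In contrast, (1.1) and (1.2) use the actual noise variance of the given estimator at the given target. They remain informative when no uniform norm comparison holds (Section 5.1).

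Rosset and Tibshirani [13] separate the excess bias and variance caused by predicting at new inputs, and show that both are nonnegative for linear least squares. Our concern is with upper bounds for nonlinear estimators.

The tools have familiar sources. Leave-one-out arguments appear in [3, 7, 11], and studying the change in an optimum when one variable is added is the cavity method [15]. Lemma 2.3 is a variance lower bound of the type given by Cacoullos [4]. The exponential bounds use the entropy method [2].

## 1.5 Layout

Section 2 proves (1.1), and Section 3 proves (1.2). Section 4 gives consequences for minimax variance, description length penalties and greedy $\ell_1$ penalization. Section 5 examines the hypotheses through examples. Standard inequalities and two supporting proofs are in the appendix.

# 2 General Variance Bounds

## 2.1 Assumption and setting

**Setting (B).** The data and criterion are as in Section 1.1. The class $\mathcal F$ is a compact metric space. The value $f(x)$ is continuous in $f$ and measurable in $x$, and pen is real-valued and lower semicontinuous.

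The topological conditions ensure that the minima below are attained and that measurable minimizers exist. No quantitative compactness is assumed. Ties may be broken in any measurable way.

**Assumption (N).** Given $X=x$, the noise has mean zero, variance at most $\sigma^2$, and an absolutely continuous density $q_x$ with $\int (q_x')^2/q_x\le I$. Moreover, for some $p>0$ and all $x$,

$$\mathbb P(Y\ge B\mid X=x)\ge p,\qquad \mathbb P(Y\le -B\mid X=x)\ge p.$$

Put $\kappa=(\sigma+2B)\sqrt I$. The Cramér–Rao inequality gives $\kappa\ge1$. For $N(0,\sigma^2)$ noise we may take $\kappa=1+2B/\sigma$ and $p=\mathbb P(\epsilon\ge 2B)$.

## 2.2 Three lemmas

**Lemma 2.1** *Fix the inputs, and let $\Psi_k(y)=\min_f J_k(f)$ as a function of the responses. Then $\Psi_k(y)-\sum_i y_i^2$ is concave and Lipschitz. Wherever $\partial_i\Psi_k$ exists, every minimizer $f$ satisfies*

$$\partial_i\Psi_k(y)=2\big(y_i-f(X_i)\big).$$

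**Proof:** The function in question is a minimum of affine functions with bounded slopes $(-2f(X_i))_i$. The slope of any minimizer is a supergradient. ∎

Since the responses have a density, the fitted values at the sample points are almost surely unique. Permuting the observations therefore permutes the fitted values, whatever rule breaks ties.

**Lemma 2.2** *Let $f^-$ minimize a criterion $J$ over a subset of $\mathcal F$, and let $f^+$ minimize $J(f)+\ell(f(x))$ over the same subset. Put $a=f^-(x)$ and $\theta=f^+(x)$. Let $\Delta$ be the second minimum less the first. Then*

$$\ell(\theta)\le\Delta\le\ell(a).$$

*In particular, $\theta\ge a$ if $\ell$ is strictly decreasing on $[-B,B]$, and $\theta\le a$ if it is strictly increasing there.*

**Proof:** We have $J(f^-)+\ell(\theta)\le J(f^+)+\ell(\theta)\le J(f^-)+\ell(a)$. ∎

The function $\ell(t)=(y-t)^2$ is strictly decreasing on $[-B,B]$ when $y\ge B$, and strictly increasing when $y\le-B$. Hence, for any number $b$ not depending on $y$,

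$$|\theta-b|\ge|a-b|\quad\text{for all } y\ge B \text{ if } a\ge b,\quad\text{and for all } y\le -B \text{ if } a\le b. \tag{2.1}$$

**Lemma 2.3** *Let $\epsilon_1,\dots,\epsilon_k$ be independent, with finite variances and absolutely continuous densities of Fisher information at most $I$. For every Lipschitz function $G$ of these variables,*

$$\sum_{i=1}^k(\mathbb E\,\partial_iG)^2\le I\,\mathbb E G^2 .$$

The proof is in the appendix.

## 2.3 General theorem

**Theorem 2.4** *In Setting (B), under Assumption (N), the inequalities (1.1) hold with $K=5\kappa^2/p$.*

**Remark:** The variance $\mathbb E\|\hat f_{n-1}-\mathbb E\hat f_{n-1}\|^2$, taken over both inputs and noise, is therefore at most $Kv_n$. The corresponding bound for $\hat f_n$ is $Kv_{n+1}$, with the penalty unchanged.

**Proof:** Write

$$\theta_i=\hat f_n(X_i),\qquad m_i=\mathbb E[\theta_i\mid\underline X],\qquad a=\hat f_{n-1}(X_n).$$

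For $i\ne j$, let $m_i^{(j)}$ be the analogue of $m_i$ with observation $j$ deleted. It does not depend on $X_j$. By symmetry, $v_n=\mathbb E(\theta_n-m_n)^2$. Set

$$w=\mathbb E(a-m_n)^2,\qquad d=\mathbb E\big(m_n-\bar f(X_n)\big)^2 .$$

The quantity $d$ is the variance contributed by the other inputs.

*Step 1: the held-out value.* Condition on everything except $\epsilon_n$, and apply (2.1) with $b=m_n$. The relevant half-line of responses has probability at least $p$. Thus

$$w\le v_n/p. \tag{2.2}$$

*Step 2: the influence of one input on all the others.* Condition on $\underline X$, and let $\Delta=\Psi_n-\Psi_{n-1}$. By Lemma 2.1, $\Delta$ is Lipschitz in $(\epsilon_1,\dots,\epsilon_{n-1})$, uniformly in $\epsilon_n$. For $i<n$, almost everywhere,

$$\partial_i\Delta=-2\big(\hat f_n(X_i)-\hat f_{n-1}(X_i)\big).$$

Define

$$G=\mathbb E\big[\Delta-(Y_n-m_n)^2\ \big|\ \underline X,\epsilon_1,\dots,\epsilon_{n-1}\big].$$

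The subtracted term does not depend on $\epsilon_1,\dots,\epsilon_{n-1}$. Therefore $\mathbb E[\partial_iG\mid\underline X]=-2(m_i-m_i^{(n)})$, and Lemma 2.3 gives

$$4\sum_{i<n}\big(m_i-m_i^{(n)}\big)^2\le I\,\mathbb E[G^2\mid\underline X]. \tag{2.3}$$

By Lemma 2.2, $\Delta$ lies between $(Y_n-\theta_n)^2$ and $(Y_n-a)^2$. For $|t|\le B$,

$$\big|(Y_n-t)^2-(Y_n-m_n)^2\big|\le 2(|\epsilon_n|+2B)\,|t-m_n|.$$

Consequently,

$$\big|\Delta-(Y_n-m_n)^2\big|\le 2(|\epsilon_n|+2B)\max\{|\theta_n-m_n|,\,|a-m_n|\}.$$

Apply the Cauchy–Schwarz inequality to the integral over $\epsilon_n$ that defines $G$. This gives $\mathbb EG^2\le4(\sigma+2B)^2(v_n+w)$. With (2.3), we obtain

$$\sum_{i<n}\mathbb E\big(m_i-m_i^{(n)}\big)^2\le\kappa^2(v_n+w). \tag{2.4}$$

*Step 3: the influence of all the other inputs on one.* Given $X_n$, the mean of $m_n$ is $\bar f(X_n)$. The Efron–Stein inequality in $X_1,\dots,X_{n-1}$ gives

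$$d\le\sum_{j<n}\mathbb E\big(m_n-m_n^{(j)}\big)^2 .$$

By exchangeability, $\mathbb E(m_i-m_i^{(j)})^2$ is the same for all $i\neq j$. The last sum therefore equals the left side of (2.4), and

$$d\le\kappa^2(v_n+w). \tag{2.5}$$

*Step 4: conclusion.* Since $\theta_n-m_n$ has mean zero given $\underline X$, and $X_n$ is independent of $\hat f_{n-1}$,

$$\mathbb E\|\hat f_n-\bar f\|_n^2=v_n+d,\qquad \mathbb E\|\hat f_{n-1}-\bar f\|^2=\mathbb E\big(a-\bar f(X_n)\big)^2\le2w+2d. \tag{2.6}$$

Insert (2.2) and (2.5), and use $p\le1/2$ and $\kappa\ge1$. ∎

For Gaussian noise, $1/p$ grows exponentially in $B^2/\sigma^2$. In convex problems, this factor is needed only at points where the conditional bias exceeds the noise level.

**Corollary 2.5** *In Setting (B), suppose that $\mathcal F$ and pen are convex and the noise is $N(0,\sigma^2)$, independent of the inputs. Let $\pi_n=\mathbb P(|m_n-f^*(X_n)|>\sigma)$. Then both expectations in (1.1) are at most*

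$$178\,\kappa^4v_n+16\,\kappa^2B^2\pi_n .$$

**Proof:** We first show that $\theta_n\ge\min(a,Y_n)$. If $Y_n\ge a$, this follows from $|Y_n-\theta_n|\le|Y_n-a|$. If $\theta_n<Y_n<a$, some convex combination of $\hat f_n$ and $\hat f_{n-1}$ takes the value $Y_n$ at $X_n$. Its value of $J_{n-1}$ is at most $J_{n-1}(\hat f_n)$, which contradicts the optimality of $\hat f_n$. Symmetrically, $\theta_n\le\max(a,Y_n)$.

Suppose that $|m_n-f^*(X_n)|\le\sigma$. Given everything except $\epsilon_n$, each of the events $Y_n\ge m_n+\sigma$ and $Y_n\le m_n-\sigma$ has probability at least $1/44$. On one of them,

$$|\theta_n-m_n|\ge\min(|a-m_n|,\sigma)\ge|a-m_n|/\kappa .$$

Hence $w\le44\kappa^2v_n+4B^2\pi_n$. Use this in (2.5) and (2.6). ∎

# 3 Uniform Bounds for Convex Penalties

## 3.1 Setting and goal

**Setting (C).** Setting (B) holds, $\mathcal F$ and pen are convex, and the noise is $N(0,\sigma^2)$, independent of the inputs.

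From now on, $c$ and $C$ denote positive constants that depend only on $B/\sigma$ and may change from line to line. Convexity gives

$$A(f)\ge\|f-\hat f_n\|_n^2,\qquad f\in\mathcal F. \tag{3.1}$$

Thus an approximate minimizer is close to $\hat f_n$ on the sample. To control it off the sample, we apply Lemma 2.2 to the functions *outside* a population ball. That class is not convex, but the lemma does not require convexity.

In the next two lemmas we rescale so that $\sigma=1$. Fix a nonrandom measurable $g$ with $|g|\le B$, and put

$$N=n\|\hat f_n-g\|_n^2 .$$

## 3.2 Concentration on the training sample

**Lemma 3.1** *In Setting (C) with $\sigma=1$, there is $\lambda_0\in(0,1]$, depending only on $B$, such that*

$$\log\mathbb E e^{\lambda_0N}\le4\lambda_0\,\mathbb EN .$$

**Proof:** We replace $N$ by a comparable difference of two minima. Let

$$\tilde J_n(f)=J_n(f)-\tfrac n2\|f-g\|_n^2,\qquad \Phi=\min J_n-\min\tilde J_n,$$

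and let $\tilde f$ minimize $\tilde J_n$. Put $\tau=\sqrt n\|\tilde f-\hat f_n\|_n$. Evaluating $\tilde J_n$ at $\hat f_n$ gives the first inequality below, and (3.1) gives the second:

$$N/2\le\Phi\le\tfrac12(\sqrt N+\tau)^2-\tau^2\le N. \tag{3.2}$$

These inequalities also force $\tau\le2\sqrt N$. Therefore the quantities

$$r_j^2=(\hat f_n-g)^2(X_j)+(\tilde f-g)^2(X_j)$$

satisfy

$$\sum_jr_j^2\le10N\le20\Phi. \tag{3.3}$$

*One observation.* Fix $j$ and all data except $(X_j,\epsilon_j)=(x,\epsilon)$. Write $y=f^*(x)+\epsilon$ and $r=r_j$. Let $\Phi_j$ be the value of $\Phi$ with observation $j$ deleted from both criteria. Let $a$ and $\tilde a$ be the values at $x$ of the two minimizers after deletion, and put

$$r_0^2=(a-g(x))^2+(\tilde a-g(x))^2,\qquad D=\Phi-\Phi_j .$$

Observation $j$ adds to the two criteria the terms

$$\ell(t)=(y-t)^2,\qquad \tilde\ell(t)=(y-t)^2-\tfrac12(t-g(x))^2 .$$

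They agree at $t=g(x)$, and both are $(2|\epsilon|+6B)$-Lipschitz on $[-B,B]$. Lemma 2.2 therefore gives

$$|D|\le C(1+|\epsilon|)(r+r_0),\qquad\text{and in particular}\qquad |D|\le C(1+|\epsilon|). \tag{3.4}$$

By the argument of Lemma 2.1, $D$ is Lipschitz in $\epsilon$, and almost everywhere

$$|\partial_\epsilon D|=2|\tilde f(x)-\hat f_n(x)|\le3r. \tag{3.5}$$

For $0<\lambda\le1$, set $h=e^{\lambda D/2}$ and $S(x)=\mathbb E_\epsilon[h^2r^2]$.

Both $\ell$ and $\tilde\ell$ are strictly decreasing on $[-B,B]$ when $y\in[B,B+1]$. Both are strictly increasing there when $y\in[-B-1,-B]$. Each of these two events has probability at least $c$, and $h\ge c$ on each by (3.4). Applying Lemma 2.2 as in (2.1), separately to $a$ and $\tilde a$, gives

$$r_0^2\le CS(x). \tag{3.6}$$

By (3.5) and the Gaussian Poincaré and logarithmic Sobolev inequalities,

$$\mathrm{var}_\epsilon(h)+\mathrm{Ent}_\epsilon(h^2)\le C\lambda^2S(x). \tag{3.7}$$

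On $|\epsilon|\le1$, (3.4) gives $h\ge c$ and $|h-1|\le C\lambda(r+r_0)$. With (3.6), this implies

$$\mathbb E_\epsilon\big[(h-1)^2\,1\{|\epsilon|\le1\}\big]\le C\lambda^2S(x).$$

Integrate $(\mathbb E_\epsilon h-1)^2\le2(h-1)^2+2(h-\mathbb E_\epsilon h)^2$ over $|\epsilon|\le1$ and use (3.7). It follows that $(\mathbb E_\epsilon h-1)^2\le C\lambda^2S(x)$, and hence

$$\mathbb E_\epsilon(h-1)^2\le C\lambda^2S(x).$$

Let $U(x)=\mathbb E_\epsilon h^2$. By (3.4), $U\le C$, so

$$(U-1)^2\le C(\sqrt U-1)^2\le C\,\mathbb E_\epsilon(h-1)^2\le C\lambda^2S(x).$$

Also, $\mathrm{Ent}_x(U)\le\mathbb E_x[U\log U-U+1]\le\mathbb E_x(U-1)^2$. The chain rule for entropy and (3.7) now yield

$$\mathrm{Ent}_{x,\epsilon}(h^2)=\mathbb E_x\mathrm{Ent}_\epsilon(h^2)+\mathrm{Ent}_x(U)\le C\lambda^2\,\mathbb E_{x,\epsilon}[h^2r^2].$$

*All observations.* Multiply the last inequality by $e^{\lambda\Phi_j}$, take expectations, and sum over $j$. Tensorization of entropy and (3.3) give

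$$\mathrm{Ent}(e^{\lambda\Phi})\le C_1\lambda^2\,\mathbb E[\Phi e^{\lambda\Phi}].$$

For $H(\lambda)=\log\mathbb Ee^{\lambda\Phi}$, this says $(H/\lambda)'\le C_1H'$. Integration gives $H/\lambda-\mathbb E\Phi\le C_1H$. Thus $H(\lambda)\le2\lambda\mathbb E\Phi$ at $\lambda=\min\{1,1/(2C_1)\}$. Take $\lambda_0=\lambda/2$ and use (3.2). ∎

## 3.3 The cost of leaving a population ball

For $t>0$, let $\mathcal F_t=\{f\in\mathcal F:\|f-g\|\ge t\}$. This set is closed, by dominated convergence, and it does not depend on the data. Define

$$\Gamma_t=\min_{\mathcal F_t}J_n-\min_{\mathcal F}J_n ,$$

with $\Gamma_t=\infty$ if $\mathcal F_t$ is empty.

**Lemma 3.2** *In Setting (C) with $\sigma=1$, there is $c_1>0$, depending only on $B$, such that*

$$\mathbb Ee^{-\lambda_0\Gamma_t}\le\exp\{\lambda_0(4\,\mathbb EN-c_1nt^2)\}.$$

**Proof:** Assume $\mathcal F_t$ is nonempty, and write $\Gamma=\Gamma_t$. Let $\Gamma^-$ be its analogue for $J_{n-1}$. Let $f^+$ and $f^-$ minimize $J_n$ and $J_{n-1}$ over $\mathcal F_t$.

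Lemma 2.2, applied on $\mathcal F$ and on $\mathcal F_t$, gives $|\Gamma-\Gamma^-|\le C(1+|\epsilon_n|)$. Hence

$$\mathbb Ee^{-\lambda_0\Gamma}\le C\,\mathbb Ee^{-\lambda_0\Gamma^-}. \tag{3.8}$$

On the events $Y_n\in[B,B+1]$ and $Y_n\in[-B-1,-B]$, we also have $e^{-\lambda_0\Gamma}\ge ce^{-\lambda_0\Gamma^-}$. Apply (2.1) on $\mathcal F_t$ with $b=g(X_n)$, conditionally on everything except $\epsilon_n$. Then

$$\mathbb E\big[e^{-\lambda_0\Gamma}(f^+-g)^2(X_n)\big]\ge c\,\mathbb E\big[e^{-\lambda_0\Gamma^-}(f^--g)^2(X_n)\big]\ge ct^2\,\mathbb Ee^{-\lambda_0\Gamma^-}. \tag{3.9}$$

The last step holds because $X_n$ is independent of $(\Gamma^-,f^-)$ and $\|f^--g\|\ge t$.

Let $\mathbb Q$ be the law of the data reweighted in proportion to $e^{-\lambda_0\Gamma}$. It is exchangeable. Lemma 2.1 applies to $\mathcal F_t$, so the sample values of $f^+$ are almost surely unique. By (3.8) and (3.9), there is $c_1>0$ with

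$$\mathbb E_{\mathbb Q}\,n\|f^+-g\|_n^2\ge2c_1nt^2 .$$

On the other hand, (3.1) gives $n\|f^+-g\|_n^2\le2\Gamma+2N$. Therefore $\mathbb E_{\mathbb Q}(\Gamma+N)\ge c_1nt^2$. By Jensen's inequality,

$$\frac{\mathbb Ee^{\lambda_0N}}{\mathbb Ee^{-\lambda_0\Gamma}}=\mathbb E_{\mathbb Q}\,e^{\lambda_0(N+\Gamma)}\ge e^{\lambda_0c_1nt^2}.$$

Lemma 3.1 completes the proof. ∎

## 3.4 General conclusion

**Theorem 3.3** *In Setting (C), let $g$ be nonrandom and measurable with $|g|\le B$, and let $u\ge1$. With probability at least $1-2e^{-u}$, every $f\in\mathcal F$ satisfies*

$$\|f-g\|^2+\|f-g\|_n^2\le C\Big[\mathbb E\|\hat f_n-g\|_n^2+A(f)+\frac{\sigma^2u}n\Big]. \tag{3.10}$$

*In particular, (1.2) holds.*

**Remark:** The event covers all $f$ at once. The bound therefore applies to the output of any algorithm that stays in $\mathcal F$, with any stopping rule.

**Proof:** Rescale to $\sigma=1$. For $k=1,2,\dots$, define $t_k>0$ by

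$$\lambda_0c_1nt_k^2/2=4\lambda_0\mathbb EN+u+k .$$

By Lemma 3.2 and Markov's inequality, $\mathbb P(\Gamma_{t_k}\le c_1nt_k^2/2)\le e^{-u-k}$. With probability at least $1-e^{-u}$, none of these events occurs.

In that case, take $f$ with $\|f-g\|\ge t_1$, and choose $k$ with $t_k\le\|f-g\|<t_{k+1}$. Since $t_{k+1}^2\le2t_k^2$,

$$A(f)\ge\Gamma_{t_k}/n\ge c_1\|f-g\|^2/4 .$$

Thus $\|f-g\|^2\le t_1^2+4A(f)/c_1$ for every $f\in\mathcal F$.

Lemma 3.1 also gives $N\le4\mathbb EN+u/\lambda_0$ with probability at least $1-e^{-u}$. By (3.1), $\|f-g\|_n^2\le2N/n+2A(f)$. This proves (3.10). For (1.2), take $g=\bar f$ and apply Theorem 2.4. ∎

**Corollary 3.4** *In Setting (C), let $u\ge1$. With probability at least $1-4e^{-u}$, for every $f\in\mathcal F$, both $\|f-f^*\|$ and $\|f-f^*\|_n$ differ from the nonrandom number $\|\bar f-f^*\|$ by at most*

$$C\sqrt{v_n+A(f)+\sigma^2u/n}.$$

**Proof:** The function $\phi=\bar f-f^*$ is bounded by $2B$. Bernstein's inequality for $\phi^2$ gives $\big|\|\phi\|_n-\|\phi\|\big|\le CB\sqrt{u/n}$ with probability at least $1-2e^{-u}$. Combine this with (1.2) and the triangle inequality. ∎

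# 4 Consequences for Risk and Computation

Each result below combines a calculation for fixed inputs with Theorem 3.3.

## 4.1 Variance and minimax risk

Let $M_n(Q)$ be the minimax squared $L_2(Q)$ risk for targets in $\mathcal F$, from $n$ observations with known input distribution $Q$ and $N(0,\sigma^2)$ noise. Let $M_n=\sup_QM_n(Q)$.

**Lemma 4.1** *In Setting (C), $v_n\le8192\,M_n+27\sigma^2/n$.*

This is the fixed design argument of [10] in the form we need. A proof is in the appendix.

**Corollary 4.2** *In Setting (C),*

$$\mathbb E\|\hat f_n-\mathbb E\hat f_n\|^2\le C(M_n+\sigma^2/n).$$

*Moreover, for each $P$ there is a target $f^*\in\mathcal F$ at which the risk $\mathbb E\|\hat f_n-f^*\|^2$ satisfies the same bound.*

**Remark:** No isometry remainder appears. The benchmark is the worst case over input distributions, whereas the entropy term in [10] refers to the given $P$.

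**Proof:** Integrate the tail in (1.2) with $f=\hat f_n$, and apply Lemma 4.1. This proves the first claim.

For the second, $\mathcal F$ is compact and convex in $L_2(P)$. The map $f^*\mapsto\mathbb E_{f^*}\hat f_n$ takes $\mathcal F$ into itself. It is continuous by Pinsker's inequality and boundedness. Schauder's theorem gives a fixed point, at which the risk equals the variance. ∎

## 4.2 Description length on the training sample

The penalty condition of [9] adds a distortion on an evaluative sample to a description length condition. It also requires covers that are symmetric in the two samples. In Setting (C) both requirements can be dropped, at the price of a constant $C$ in place of the factor $1+\delta$ there. Other links between description length and risk are in [1, 8].

**Corollary 4.3** *In Setting (C), let $\mathrm{pen}\ge0$. Suppose that for each $\underline X$ there is a countable set of functions $\tilde f$, with lengths satisfying $\sum e^{-L(\tilde f)}\le1$, such that for all responses and all $f\in\mathcal F$,*

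$$J_n(f)\ge\inf_{\tilde f}\Big\{\sum_{i=1}^n(Y_i-\tilde f(X_i))^2+2\sigma^2L(\tilde f)\Big\}.$$

*Then, for $u\ge1$, with probability at least $1-2e^{-u}$, every $f\in\mathcal F$ satisfies*

$$\|f-f^*\|^2\le C\Big[\min_{g\in\mathcal F}\Big\{\|g-f^*\|^2+\frac{\mathrm{pen}(g)}n\Big\}+A(f)+\frac{\sigma^2u}n\Big].$$

**Proof:** Given $\underline X$, Gaussian likelihood ratios have mean one. The hypothesis therefore implies

$$\mathbb E\exp\Big\{\frac{\sum_i\epsilon_i^2-\min J_n}{2\sigma^2}\Big\}\le1 .$$

By Jensen's inequality, $\mathbb E\min J_n\ge n\sigma^2$. For fixed $g\in\mathcal F$, (3.1) then gives

$$\mathbb E\|\hat f_n-g\|_n^2\le\mathbb EA(g)\le\|g-f^*\|^2+\mathrm{pen}(g)/n .$$

Apply (3.10) at the minimizing $g$, and use the triangle inequality. ∎

## 4.3 Greedy computation with an $\ell_1$ penalty

Let $\mathcal H$ be a finite library of functions bounded by 1. Let $V(f)$ be the least $\ell_1$ norm of coefficients representing $f$. Take

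$$\mathcal F=\{f:V(f)\le B\},\qquad \mathrm{pen}(f)=n\lambda V(f),\qquad\lambda\ge0 .$$

Let $\hat s$ be the smallest number of library terms that represent $\hat f_n$.

**Corollary 4.4** *For this class and penalty in Setting (C), and for $u\ge1$, with probability at least $1-2e^{-u}$ every $f\in\mathcal F$ satisfies*

$$\|f-\bar f\|^2\le C\Big[\frac{\sigma^2(\mathbb E\hat s+u)}n+A(f)\Big].$$

**Remark:** There is no condition on correlations, no lower bound on $\lambda$, and no factor involving the library size.

The corollary applies to the $\ell_1$-penalized greedy pursuit of [9], with unit weights and exact steps, restricted so that the coefficient sum stays at most $B$. The comparison step in the proof of Lemma 3.1 of [9] respects this restriction. That proof therefore gives $A(f_m)\le4B^2/(m+1)$ after $m$ steps.

**Proof:** Fix $\underline X$. The vector $\theta(y)$ of fitted values is 1-Lipschitz in $y$, as verified in the appendix. For $S\subset\mathcal H$, let $\Pi_S$ project onto the span of the sample vectors of $S$.

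The derivative of the Lipschitz map $\theta-\Pi_S\theta$ vanishes almost everywhere on its zero set. Hence the Jacobian of $\theta$ has rank at most $\hat s$ almost surely. Its operator norm is at most 1, so its squared Frobenius norm is at most $\hat s$. The Gaussian Poincaré inequality gives $nv_n\le\sigma^2\mathbb E\hat s$. Now apply (1.2). ∎

# 5 Examples

The noise is Gaussian in all four examples.

## 5.1 A class without a norm comparison

Let $P$ be uniform on $\{1,\dots,n\}$, let $\mathcal F=[-B,B]^n$, and let $\mathrm{pen}(f)=\mu\sum_xf(x)^2$. The function equal to $B$ off the sample and zero on it has empirical norm zero. Its population norm is typically of order $B$. The lower isometry remainder therefore does not tend to zero.

At an input observed $k$ times, however, the noise variance is at most $\sigma^2k/\mu^2$. Averaging over the sample points gives $v_n\le2\sigma^2/\mu^2$, which can be arbitrarily small.

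## 5.2 The exponential constant is necessary

Keep the same $P$. Take $\mathcal F=[-B,0]^n$, $\mathrm{pen}(f)=B\sum_xf(x)$ and $f^*=B$. This problem is convex and has a unique minimizer.

At an unobserved input the fit is $-B$. At an observed input it is zero, except with conditional probability at most $q=\mathbb P(\epsilon<-B/2)$. Thus $v_n\le qB^2$.

At each $x$, the estimator $\hat f_{n-1}$ equals $-B$ with probability at least $1/e$, and zero with probability at least $1/4$. Its variance is therefore at least $B^2/(4e)$. Any valid constant in (1.1) must satisfy

$$K\ge\frac1{4eq}\ge\frac1{4e}\,e^{B^2/(8\sigma^2)}.$$

## 5.3 Bounding only the target is not enough

Take inputs in $\{0,1\}$ with $P\{1\}=1/n$. Let $\sigma=1$, $f^*(0)=1$ and $f^*(1)=0$. Use no penalty on $\{\beta h:|\beta|\le2\}$, where $h(0)=1$ and $h(1)=H$. The fitted vector is a projection onto a segment, so $v_n\le1/n$.

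Take $n$ large and then $H$ large. If the input 1 is absent from the sample, the fitted $\beta$ is close to 1 with high probability. If it is present, the fitted $\beta$ is close to 0 with high probability. Both cases have probability at least $1/4$, so the total variance is bounded away from zero.

## 5.4 Convexity is needed for exponential tails

Let $\mathcal F$ consist of the constants $-B$ and $B$, and let $f^*=0$. Set the penalty so that $B$ is selected with probability $1/n$. Then $v_n\le4B^2/n$, but $\|\hat f_n-\bar f\|^2\ge B^2$ with probability at least $1/n$. For large $n$, this violates (1.2) at $u=\log(3n)$.

## 5.5 Concluding comment

Under (B) and (N), the conditional mean of a fitted value is nearly a fixed function of its own input. The remaining inputs move it, in mean square, by at most a constant times what the noise does. The argument uses the fact that the estimator minimizes a criterion that is additive over observations. It does not cover data-dependent penalty weights, or forward stepwise selection when that procedure stops far from the minimum of a convex criterion.

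# Appendix

## A.1 Standard inequalities

The following can be found in [2]. Here $\mathrm{Ent}(Z)=\mathbb EZ\log Z-\mathbb EZ\log\mathbb EZ$.

- **Efron–Stein.** If $Z$ is a function of independent variables and $Z_j$ does not depend on the $j$th, then $\mathrm{var}(Z)\le\sum_j\mathbb E(Z-Z_j)^2$.
- **Tensorization.** For such $Z\ge0$, $\mathrm{Ent}(Z)\le\sum_j\mathbb E\,\mathrm{Ent}_j(Z)$, where $\mathrm{Ent}_j$ is taken in the $j$th variable alone.
- **Gaussian inequalities.** Under a Gaussian law with covariance $\sigma^2$ times the identity, $\mathrm{var}(h)\le\sigma^2\mathbb E|\nabla h|^2$ and $\mathrm{Ent}(h^2)\le2\sigma^2\mathbb E|\nabla h|^2$. If $h$ is 1-Lipschitz, then $\mathbb P(h\le\mathbb Eh-t)\le e^{-t^2/(2\sigma^2)}$.
- **Fano.** If $M$ laws each have Kullback–Leibler divergence at most $D$ from a common law, every test among them has average error at least $1-(D+\log2)/\log M$.

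## A.2 Proof of Lemma 2.3

Let $q_i$ be the density of $\epsilon_i$, and put $s_i=-(q_i'/q_i)(\epsilon_i)$. These scores are independent and centered, with $\mathbb Es_i^2\le I$.

As a function of the $i$th coordinate, $q_iG$ is integrable. Its derivative is also integrable, by the Cauchy–Schwarz inequality. Integration by parts therefore gives $\mathbb E\,\partial_iG=\mathbb E[s_iG]$. Bessel's inequality gives $\sum_i(\mathbb E[s_iG])^2/\mathbb Es_i^2\le\mathbb EG^2$. ∎

## A.3 Proof of Lemma 4.1

Fix $\underline X$, and let $T\subset\mathbb R^n$ be the compact convex set of sample vectors of $\mathcal F$. Let $\theta$ and $\theta'$ be the fitted vectors for responses $y$ and $y'$. Adding the two instances of (3.1) gives $|\theta-\theta'|^2\le\langle y-y',\theta-\theta'\rangle$. Thus $\theta(y)$ is 1-Lipschitz.

Let $m=\mathbb E\theta\in T$ and $\delta^2=\mathbb E|\theta-m|^2$, with expectations over the noise. Suppose $\delta^2\ge27\sigma^2$. For fixed $z$, the Poincaré inequality gives

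$$\mathbb E|\theta-z|\ge\sqrt{\delta^2-\sigma^2}\ge3\delta/4 .$$

Gaussian concentration then gives $\mathbb P(|\theta-z|\le\delta/4)\le e^{-\delta^2/(8\sigma^2)}$. Also, $\mathbb P(|\theta-m|\le2\delta)\ge3/4$. A maximal $\delta/4$-separated subset of $\{z\in T:|z-m|\le2\delta\}$ therefore has at least $\frac34e^{\delta^2/(8\sigma^2)}$ points.

Shrink these points toward $m$ by the factor $1/8$. They remain in $T$, are $\delta/32$-separated, and lie within $\delta/4$ of $m$. Use the corresponding functions as targets for $n$ new observations, with inputs drawn from the empirical distribution $P_n$ of $\underline X$. Each resulting law has divergence at most $\delta^2/(32\sigma^2)$ from the law for $m$.

Since $\delta^2\ge27\sigma^2$, Fano's inequality gives testing error at least $1/2$. Hence $nM_n(P_n)\ge\frac12(\delta/64)^2$. In every case, $\delta^2/n\le8192\,M_n+27\sigma^2/n$. Average over $\underline X$. ∎
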